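\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Counting Best Response Games on Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a best response game each vertex of a graph repeatedly adopts the strategy that scores best against its neighbours. Southwell and Cannings counted the resulting update rules for a few small values of the number $k$ of strategies and the degree $d$, and left the general enumeration open. We carry it out on the logarithmic scale. On the circle there are $2^{\Theta(k^2)}$ rules. For $d\ge3$ the logarithm of their number is $(1+o(1))(k^2-k-1)\log(N/k^2)$ as $k+d\to\infty$, where $N=\binom{k+d-1}{d}$. We also estimate the number of rules that pass the convex hull criterion of Southwell and Cannings. For each fixed $d\ge2$, as $k\to\infty$, almost none of these come from a game. We then ask how much is gained by forbidding configurations that involve $r$ states rather than two. For each fixed $d\ge7$ the strongest test of this kind accepts $\exp(\Theta(k^3\log k/r))$ rules, uniformly for $2\le r\le k$. In these degrees $r$ must be proportional to $k$ before the logarithm of the count has the right order.
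\end{abstract}

\section{Introduction}

Many models in game theory place the players on the vertices of a graph and let them revise their strategies in the light of what their neighbours do. A player may copy a successful neighbour \cite{NM}, or choose a best response to the strategies around it \cite{Ell}. When the graph is regular and everybody revises at once, best response is a cellular automaton whose local rule is read off from the payoff matrix.

Southwell and Cannings \cite{SC} asked which automata arise in this way with $k$ strategies on a graph of degree $d$. They represented the possible neighbourhoods by $N=\binom{k+d-1}{d}$ points of a simplex, so that a rule partitions these points into classes. Their Theorem 2.1 asserts that a rule comes from a game exactly when its classes have pairwise disjoint convex hulls. They turned this criterion into a list of forbidden pairs on the circle and used it to enumerate several small cases. They remarked that enumeration for general $k$ and $d$ appears difficult.

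We estimate the number of best response rules for all $k$ and $d$ (theorems \ref{circle} and \ref{main}). The convex hull criterion is necessary but, contrary to the assertion in \cite{SC}, not sufficient, and we measure by how much it overcounts (theorems \ref{circle} and \ref{hull}). Finally we give lower bounds for every refinement of the criterion that forbids configurations with $r$ states. In each fixed degree $d\ge7$ our bound has the right order for every $r$ (theorem \ref{local}).

For general point sets it is known that separating classes in pairs is weaker than separating them all at once. For fixed $p$ and fixed dimension $D\ge3$, Alon and Onn \cite{AO} showed that the largest possible number of partitions of $n$ points into $p$ classes with disjoint hulls is $\Theta(n^{D\binom p2})$. Onn and Schulman \cite{OS} showed that $O(n^{D(p-1)-1})$ partitions come from maximizing linear scores. Daniely, Sabato and Shalev-Shwartz \cite{DSS} found a similar gap in the dimensions that govern multiclass learning, and Liu and Li \cite{LL} recently found the exact Natarajan dimension of linear scores. The lower bounds in \cite{AO,DSS,LL} are free to choose the points. Our points are prescribed and far from general position, and their dimension grows with the number of classes. Counting parameters gives upper bounds $O(k^2\log N)$ and $O(k^3\log N)$ for our two logarithms. We shall see that these have the wrong order in degrees two and three respectively.

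The closest analogue that we know is the theorem of Cizma and Linial \cite{CL} that there are $n^{(1/2-o(1))n^2}$ consistent path systems on $n$ vertices, of which only $2^{\Theta(n^2)}$ consist of unique shortest paths. Our problem is also a many-valued relative of counting Boolean threshold functions, where the logarithmic asymptotics are due to Zuev \cite{Zu}. Techniques that we borrow are credited where they appear.

\subsection{Definitions}

Throughout, $k,d\ge2$, $[k]=\{1,\dots,k\}$, and logarithms are natural. A neighbourhood is described by the number of neighbours playing each strategy, so it is a point of
\[
T=T(k,d)=\Big\{x\in\mathbb Z_{\ge0}^k:\ \sum_a x_a=d\Big\},\qquad |T|=N=\binom{k+d-1}{d}.
\]
We write $x(S)=\sum_{a\in S}x_a$, and $\mathbf e_a$ for the $a$th unit vector. A \emph{rule} is a map $F:T\to[k]$, and its \emph{classes} are the sets $F^{-1}(i)$. We call a strategy a \emph{type} when it indexes a coordinate of $x$, and a \emph{state} when it is a value of $F$.

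A \emph{score} is an affine function on $T$. Since the coordinates have constant sum, every score is linear. A payoff matrix $M$ is therefore the same thing as a list of scores $M_i(x)=\sum_aM_{i,a}x_a$. A \emph{best response rule} is a rule for which some $M$ satisfies
\[
M_{F(x)}(x)>M_j(x)\qquad\text{for all }x\in T\text{ and }j\ne F(x).
\]
Let $B(k,d)$ be the number of these rules. Strict inequalities survive small perturbations. So whenever $k$ scores have a unique winner at each point of a subset of $T$, the resulting map extends to a best response rule. We use this without further comment.

Let $X\subseteq T$. A map $G:X\to[k]$ is \emph{$r$-consistent} if for every set $R$ of at most $r$ states there are scores $(M_i)_{i\in R}$ such that
\[
M_{G(x)}(x)>M_j(x)\qquad\text{whenever }G(x)\in R\text{ and }j\in R\setminus\{G(x)\}.
\]
Let $B_r(k,d)$ be the number of $r$-consistent rules, so that $B_2\ge B_3\ge\dots\ge B_k=B$. By the separation theorem, the $2$-consistent rules are exactly those that pass the convex hull criterion.

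Call a map on a subset of $T$ an \emph{obstruction} if no best response rule extends it. By giving very low scores to the states outside $R$, we see that a rule is $r$-consistent exactly when it contains no obstruction with at most $r$ states. Thus $B_r(k,d)$ counts the rules that survive when \emph{all} such obstructions are forbidden.

We count labelled rules. Identifying rules that differ by a permutation of the strategies divides each count by at most $k!$, which changes none of our asymptotic estimates.

\subsection{An example on the circle}\label{example}

Take $d=2$ and $k=5$, and write neighbourhoods as unordered pairs. Send every pair from $\{1,2,3\}$ to state $4$ and every pair from $\{4,5\}$ to state $5$. For $a\in\{1,2,3\}$ put
\[
F(\{a,4\})=a,\qquad F(\{a,5\})=a^+,
\]
where $1^+=2$, $2^+=3$ and $3^+=1$.

The function $x_4+x_5$ separates each of the classes $4$ and $5$ from all the others. Any two of the classes $1,2,3$ together form a path with four edges. The four corresponding vectors are linearly independent, so these classes can be separated too. Hence $F$ passes the convex hull criterion. However, a payoff matrix inducing $F$ would satisfy
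\[
M_{a,a}+M_{a,4}>M_{a^+,a}+M_{a^+,4},\qquad M_{a^+,a}+M_{a^+,5}>M_{a,a}+M_{a,5}.
\]
Adding these gives $M_{a,4}-M_{a,5}>M_{a^+,4}-M_{a^+,5}$ for all three values of $a$, which is impossible.

The proof in \cite{SC} assumes that disjoint convex hulls can always be enlarged to a convex division of the whole space. The figure $143524$ reported there for four strategies on the circle was obtained from the criterion, so it is a count of $B_2(4,2)$. We do not decide whether it equals $B(4,2)$.

\section{Convex geometry behind the enumeration}

A payoff matrix can be built one column at a time. Column $a$ adds an offset to each of the $k$ payoffs in the neighbourhoods whose largest type is $a$. If the earlier columns are generic, these offsets can share out the new neighbourhoods among the states in any proportions we wish.

\begin{lemma}\label{offset}
Let $z_1,\dots,z_n\in\mathbb R^k$. Suppose that
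\begin{equation}\label{generic}
\sum_{j=1}^p\big(z_{t_j}(i_j)-z_{t_j}(i_{j+1})\big)\ne0
\end{equation}
whenever $p\ge2$, the indices $t_1,\dots,t_p$ are distinct, the coordinates $i_1,\dots,i_p$ are distinct, and $i_{p+1}=i_1$. Let $m_1,\dots,m_k$ be nonnegative integers with sum $n$. Then there is $\mu\in\mathbb R^k$ such that each $z_t+\mu$ has a unique largest coordinate, and this is the $i$th coordinate for exactly $m_i$ values of $t$.
\end{lemma}

This is a known form of duality for the transportation problem. It appears in work on power diagrams \cite{AHA} and on tropical convexity \cite{DS}, and we include its short proof for completeness. Adding variables one at a time is the classical way to construct many threshold functions \cite{Mu}. Together the two ideas give the lower bound below.

\begin{theorem}\label{bounds}
Let $n_a=\binom{a+d-2}{d-1}$. For all $k,d\ge2$,
\[
\prod_{a=1}^k\binom{n_a+k-1}{k-1}\ \le\ B(k,d)\ \le\ \min\left\{\binom{n_{k+1}+k-1}{k-1}^{k},\ 2(eN)^{k^2-k-1}\right\}.
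\]
\end{theorem}

The first upper bound holds because a best response rule is determined by the vector sums of its classes. This is Chow's argument for threshold functions \cite{Ch}, and the signatures in \cite{CL} work in the same way. The second is the usual count of regions in a hyperplane arrangement, with the exponent found in \cite{OS}. All proofs are in the appendix.

\section{Games on the circle}

When $d=2$ we have $n_a=a$. For $k=2$ and $k=3$ the lower bound in theorem \ref{bounds} is $6$ and $180$, against the values $6$ and $285$ reported in \cite{SC}. For large $k$ the theorem places $B(k,2)$ between $2.42^{k^2}$ and $4^{k^2}$. Tests involving a bounded number of states accept far more rules than this.

\begin{theorem}\label{circle}
{\rm(i)} We have $(\log4-\tfrac12)k^2-O(k\log k)\le\log B(k,2)\le k^2\log4$.

{\rm(ii)} There is an absolute constant $c>0$ such that $\log B_r(k,2)\ge ck^2(\log k)/r$ for all $2\le r\le k$. In particular $\log B_r(k,2)=\Theta_r(k^2\log k)$ for each fixed $r\ge2$.
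\end{theorem}

The example in subsection \ref{example} is not a best response rule because it forces a cycle of inequalities among three states. To prove (ii) we construct many rules in which all such cycles are long. Here and later it is convenient to define a rule on only part of $T$, and to spend a few spare states on the rest.

\begin{lemma}\label{pad}
Let $\ell_1,\dots,\ell_p$ be integer-valued affine functions on $T$, and let $X$ be the set where they are all nonpositive. Every $r$-consistent map on $X$ that uses at most $k-p$ states extends to an $r$-consistent rule.
\end{lemma}

For instance, divide the types into $p$ parts $S_1,\dots,S_p$ and choose \emph{quotas} $d_1,\dots,d_p$ with sum $d$. Taking $\ell_j=x(S_j)-d_j$, we can apply the lemma to the set of neighbourhoods that meet every quota exactly.

\section{Games on graphs of higher degree}

Once $d\ge3$ a single formula holds, whatever the relative sizes of $k$ and $d$.

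\begin{theorem}\label{main}
As $k+d\to\infty$ with $k\ge2$ and $d\ge3$,
\begin{equation}\label{formula}
\log B(k,d)=(1+o(1))\,(k^2-k-1)\log\frac N{k^2}.
\end{equation}
More precisely, at the two extremes,

{\rm(i)} for fixed $d\ge3$ we have $\log B(k,d)=(d-2)k^2\log k+O_d(k^2)$;

{\rm(ii)} for fixed $k\ge2$ we have $B(k,d)=\Theta_k\big(d^{(k-1)(k^2-k-1)}\big)$.
\end{theorem}

Theorem \ref{bounds} is enough when $d\le k^{0.9}$. For larger $d$ we choose whole walls between best response regions, rather than columns of the matrix. The next lemma counts the positions of a wall that lattice points can tell apart. Its loss per parameter is only polynomial in the dimension, which lets us treat the case where $k$ and $d$ are comparable.

\begin{lemma}\label{floors}
For $m\ge2$ and $s\ge1$, let $\Phi(m,s)$ be the number of functions on $T(m,s)$ of the form $y\mapsto\lfloor h\cdot y\rfloor$ with $h\in[0,1)^m$. Then
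\[
\Phi(m,s)\ge\frac12\left(\frac{s\,|T(m,s)|}{2^{13}m^9}\right)^m.
\]
\end{lemma}

The convex hull criterion allows each pair of states its own wall. It therefore has about $k^3/2$ parameters, whereas a game has about $k^2$. The next theorem shows that for $d\ge4$ almost all of these parameters can be used independently.

\begin{theorem}\label{hull}
As $k\to\infty$ we have $\log B_2(k,3)=\Theta(k^3)$ and, for each fixed $d\ge4$,
\[
\log B_2(k,d)=\Big(\frac{d-3}2+o(1)\Big)k^3\log k.
\]
\end{theorem}

The upper bound starts from sample compression \cite{LW}: a rule is determined by its values at about $k^3/2$ points. Writing those values down would cost a further $\log k$ per point, which is too much. We remove this cost by combining the leave-one-out argument for support vectors \cite{Va} with an encoding by integer partitions. Table \ref{summary} collects the results for fixed degree.

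\begin{table}[ht]
\caption{Logarithms of the numbers of rules, for fixed $d$ and $k\to\infty$.}\label{summary}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
Degree & All rules & Disjoint convex hulls & Best response rules\\ \hline
$d=2$ & $\sim\frac12k^2\log k$ & $\Theta(k^2\log k)$ & $\Theta(k^2)$\\
$d=3$ & $\sim\frac16k^3\log k$ & $\Theta(k^3)$ & $\sim k^2\log k$\\
$d\ge4$ & $\sim\frac1{d!}k^d\log k$ & $\sim\frac{d-3}2k^3\log k$ & $\sim(d-2)k^2\log k$
\end{tabular}
\end{center}
\end{table}

\section{Obstructions with more states}

One might hope to repair the enumeration method of \cite{SC} by forbidding triples of classes as well as pairs, then quadruples, and so on. In each fixed degree $d\ge7$ we can say how quickly this process approaches the truth.

\begin{theorem}\label{local}
For each $d\ge7$ there are constants $c_d,C_d>0$ such that, for all $2\le r\le k$,
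\[
c_d\,\frac{k^3\log k}r\ \le\ \log B_r(k,d)\ \le\ C_d\,\frac{k^3\log k}r.
\]
The upper bound holds for every $d\ge2$.
\end{theorem}

Thus $\log B_r(k,d)/\log B(k,d)=\Theta_d(k/r)$ for $d\ge7$. In these degrees no catalogue of obstructions with $o(k)$ states, however many neighbourhoods each involves, gives the right order for the logarithm of the number of games.

In the construction, each of $\Theta(k^2)$ pairs of states receives about $k/r$ free parameters. They are attached to sparse vectors, chosen so that the vectors visible to any $r$ states are linearly independent. The existence proof for these vectors is of the kind used for low density parity check codes \cite{Ga}.

Some questions remain. We have not found the leading constants for $\log B(k,2)$, $\log B_2(k,2)$ or $\log B_2(k,3)$. Nor have we found the order of $\log B_r(k,d)$ for general $r$ when $d\le6$.

\section{Appendix}

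\subsection{Proof of lemma \ref{offset}}

Among the maps $\sigma:[n]\to[k]$ that take each value $i$ exactly $m_i$ times, choose one maximizing $\sum_tz_t(\sigma(t))$. For each $t$ and each $j\ne\sigma(t)$, draw an arc from $\sigma(t)$ to $j$ with weight $z_t(j)-z_t(\sigma(t))$.

The arcs of a simple directed cycle come from distinct indices $t$. Reassigning these indices along the cycle preserves the numbers $m_i$ and changes the sum by the weight of the cycle. This weight is therefore nonpositive, and by \eqref{generic} it is negative.

Add a small $\eta>0$ to every weight, keeping all cycles negative. Let $\mu_i$ be the greatest weight of a walk, possibly empty, that starts at $i$. Then $\mu_{\sigma(t)}\ge z_t(j)-z_t(\sigma(t))+\eta+\mu_j$ for every $j\ne\sigma(t)$. So $\sigma(t)$ is the unique largest coordinate of $z_t+\mu$. $\Box$

\subsection{Proof of theorem \ref{bounds}}

Let $T_a$ consist of the points of $T$ supported on the first $a$ types, so that $|T_a\setminus T_{a-1}|=n_a$. Let $\beta_a$ be the number of restrictions of best response rules to $T_a$, with $\beta_0=1$.

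Fix one restriction to $T_{a-1}$. It is induced by a nonempty open set of $k\times(a-1)$ matrices, and hence by a matrix $M'$ whose entries are linearly independent over $\mathbb Q$. For $x\in T_a\setminus T_{a-1}$ put
\[
y_x=(x_1,\dots,x_{a-1})/x_a,\qquad z_x=M'y_x.
\]
The rational vectors $y_x$ are distinct, since the coordinate sum of $y_x$ determines $x_a$. For the vectors $z_x$, the sum in \eqref{generic} is $\sum_jM'_{i_j}\cdot(y_{t_j}-y_{t_{j-1}})$, with $t_0=t_p$. This is a nontrivial rational combination of entries of $M'$, so it is nonzero.

If we append a column $\mu$ to $M'$, the payoff vector at $x$ is $x_a(z_x+\mu)$. By lemma \ref{offset}, our restriction has an extension to $T_a$ for each way of writing $n_a$ as an ordered sum of $k$ nonnegative integers, and these extensions are distinct. Hence $\beta_a\ge\binom{n_a+k-1}{k-1}\beta_{a-1}$, which proves the lower bound.

For any rule $G$, let $C(G)$ be the matrix whose $i$th row is $\sum_{G(x)=i}x$. Suppose that $M$ induces $F$. Then $F$ is the only rule maximizing
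\[
\sum_{x\in T}M_{G(x)}(x)=\sum_{i,a}M_{i,a}C(G)_{i,a}.
\]
So no other rule has the matrix $C(F)$. Each column of $C(F)$ consists of $k$ nonnegative integers with sum $dN/k=n_{k+1}$. This gives the first upper bound.

For the second, subtract the last row of $M$ from every row. This leaves $n=k(k-1)$ parameters. The equations $M_i(x)=M_j(x)$ define at most $H=Nn/2$ hyperplanes through the origin of $\mathbb R^n$. The induced rule is constant on each region, and each best response rule occurs on some region. By the standard bound for central arrangements, the number of regions is at most
\[
2\sum_{j=0}^{n-1}\binom{H-1}j\le2\Big(\frac{eH}{n-1}\Big)^{n-1}\le2(eN)^{n-1}.\qquad\Box
\]

\subsection{Proof of lemma \ref{pad}}

Let $G$ be the given map, and choose unused states $i_1,\dots,i_p$. Send $x\notin X$ to $i_j$, where $j$ is the least index with $\ell_j(x)>0$.

Given a set $R$ of at most $r$ states, take the scores supplied by $G$ for the states in $R\setminus\{i_1,\dots,i_p\}$. Give $i_j$ the score $\Lambda_j(\ell_j-\frac12)$. Choose $\Lambda_p$ sufficiently large compared with the old scores, then $\Lambda_{p-1}$ sufficiently large compared with $\Lambda_p$, and so on.

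On $X$ every new score is at most $-\Lambda_p/2$, so it loses to the old scores. At a point sent to $i_j$, the score of $i_j$ is at least $\Lambda_j/2$. It exceeds the scores of $i_1,\dots,i_{j-1}$ because these are negative, and all other scores by the choice of $\Lambda_j$. $\Box$

\subsection{Proof of theorem \ref{circle}}

(i) Theorem \ref{bounds} gives $B(k,2)\le\binom{2k}{k-1}^k\le4^{k^2}$. Put $g(s)=(1+s)\log(1+s)-s\log s$. By Stirling's formula, $\log\binom{a+k-1}{k-1}=kg(a/k)+O(\log k)$ for $a\in[k]$. The function $g$ is increasing and $\int_0^1g=\log4-\frac12$. Summing over $a$ gives the lower bound.

(ii) We may assume that $k$ is large. If $r>(\log k)/10$ the claim follows from (i), so suppose that $r\le(\log k)/10$. Put
\[
n=\lfloor k/2\rfloor,\qquad t=\big\lfloor\tfrac12(n/2)^{1/(2r)}\big\rfloor.
\]
Then $(2t)^{2r}\le n/2$ and $\log t\ge(\log k)/(4r)$. Let $A$ be a set of $n$ types, let $A'$ be the remaining types, and let $S$ be a set of $n$ states.

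We first build a bipartite graph between $A$ and $S$, regarded as disjoint sets. Each $a\in A$ will have degree $t$, each state will have degree at most $2t$, and there will be no cycle of length at most $2r$. We add edges greedily. Suppose that $a$ still has degree less than $t$. Fewer than $n/2$ states have degree $2t$, and fewer than $(2t)^{2r}\le n/2$ vertices lie within distance $2r-1$ of $a$. So some state can be joined to $a$. Let $I_a$ be the set of neighbours of $a$ in the finished graph.

Let $X$ consist of the pairs $\{a,b\}$ with $a\in A$ and $b\in A'$. We claim that every map $G$ on $X$ with $G(\{a,b\})\in I_a$ is $r$-consistent. Fix a set $R$ of at most $r$ states. For each $b\in A'$ form a directed graph on $R$, with an arc $i\to j$ whenever some $a$ has $G(\{a,b\})=i$ and $j\in I_a\setminus\{i\}$. The arcs of a simple directed cycle would come from distinct types $a$, and would give a cycle of length at most $2r$ in the bipartite graph. So there is no directed cycle, and we can choose numbers $M_{i,b}\in[0,1)$ that decrease strictly along arcs.

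For $a\in A$, put $M_{i,a}=1$ if $i\in I_a$ and $M_{i,a}=0$ otherwise. If $G(\{a,b\})\in R$, then this state beats the states of $R\setminus I_a$ because of column $a$. It beats the other states of $R\cap I_a$ because of column $b$. This proves the claim.

Lemma \ref{pad} with $p=2$ now gives $B_r(k,2)\ge t^{n(k-n)}$, as required. The final assertion follows because there are only $k^{k(k+1)/2}$ rules in all. $\Box$

\subsection{Proof of lemma \ref{floors}}

Write $Y=T(m,s)$ and $n=|Y|$. Call the set of $h\in[0,1)^m$ giving one function a \emph{cell}. We show that, for a set of $h$ of measure at least $\frac12$, every $h'$ in the cell of $h$ satisfies
\begin{equation}\label{diam}
\|h'-h\|_\infty\le\frac{2^{12}m^9}{ns}.
\end{equation}
The lemma then follows by comparing volumes. Put $\varepsilon=128m^6/n$. The points $s\mathbf e_a\in Y$ always give $\|h'-h\|_\infty<1/s$, which implies \eqref{diam} if $\varepsilon>1$. So assume that $\varepsilon\le1$.

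For $a\ne b$, the sum of $y_ay_b$ over $Y$ is the coefficient of $\xi^s$ in $\xi^2(1-\xi)^{-m-2}$. The sum of $y_a(y_a-1)$ is twice this. Hence, with $J$ the all-ones matrix,
\[
\Sigma:=\frac1n\sum_{y\in Y}yy^{\mathsf T}=\frac{s(s+m)}{m(m+1)}\,I+\frac{s(s-1)}{m(m+1)}\,J.
\]
For each of the $2m$ vectors $u=\pm\mathbf e_a$, put $w_u(y)=s\,u^{\mathsf T}\Sigma^{-1}y$. Since $\|y\|_2\le s$, we have
\[
|w_u(y)|\le W:=2m^2,\qquad \frac1n\sum_yw_u(y)\,y=su.
\]

Choose $h$ uniformly from $[0,1)^m$, and let $\phi_y$ be the fractional part of $h\cdot y$. Distinct points $y,y'\in Y$ are linearly independent, so $h\mapsto(\phi_y,\phi_{y'})$ is a surjective homomorphism of tori. The variables $\phi_y$ are therefore uniform and pairwise independent. Define
\[
\psi_{u,y}=\begin{cases}
w_u(y)/\varepsilon&\text{if }w_u(y)\ge0\text{ and }\phi_y\ge1-\varepsilon,\\
w_u(y)/\varepsilon&\text{if }w_u(y)<0\text{ and }\phi_y\le\varepsilon,\\
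0&\text{otherwise,}
\end{cases}
\]
and put $V_u=\frac1n\sum_y\psi_{u,y}\,y$ and $A_u=\frac1n\sum_y|\psi_{u,y}|$. Then $\mathbb EV_u=su$ and $\mathbb EA_u\le W$. Pairwise independence gives
\[
\mathbb E\|V_u-su\|_1^2\le m\,\mathbb E\|V_u-su\|_2^2\le\frac{mW^2s^2}{\varepsilon n}=\frac{s^2}{32m}.
\]
By Markov's inequality, each of the bounds
\begin{equation}\label{good}
\|V_u-su\|_1\le s/2,\qquad A_u\le8mW
\end{equation}
fails with probability at most $1/(8m)$. So with probability at least $\frac12$ they hold for all $u$.

Fix such an $h$, let $h'$ lie in its cell, and put $\delta=h'-h$. Then $-\phi_y\le\delta\cdot y<1-\phi_y$ for every $y$. It follows that $\psi_{u,y}\,\delta\cdot y\le\varepsilon|\psi_{u,y}|$, and so $\delta\cdot V_u\le\varepsilon A_u$. Choose $u$ with $\delta\cdot u=\|\delta\|_\infty$. By \eqref{good},
\[
s\|\delta\|_\infty=\delta\cdot V_u+\delta\cdot(su-V_u)\le8mW\varepsilon+\tfrac12s\|\delta\|_\infty.
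\]
Thus $\|\delta\|_\infty\le16mW\varepsilon/s$, which is \eqref{diam}. $\Box$

\medskip

Increasing all coordinates of $h$ slightly does not change $\lfloor h\cdot y\rfloor$. So each function counted by $\Phi(m,s)$ is attained on a nonempty open subset of $(0,1)^m$ where no $h\cdot y$ is an integer. We always take representatives from such a subset.

\subsection{Proof of theorem \ref{main}}

By passing to subsequences, it is enough to prove the upper bound in \eqref{formula} when $d$ is fixed and when $d\to\infty$, and the lower bound in the three cases below.

\medskip\noindent\emph{Upper bounds.}
For fixed $d$ we have $n_{k+1}=O_d(k^{d-1})$. The first upper bound of theorem \ref{bounds} and the inequality $\binom uv\le(eu/v)^v$ give
\[
\log B(k,d)\le(d-2)k^2\log k+O_d(k^2).
\]
This is the upper bound in (i), and in \eqref{formula} for fixed $d$. The second upper bound of theorem \ref{bounds} gives the upper bound in (ii). It also gives the upper bound in \eqref{formula} whenever $d\to\infty$. Indeed $N\ge k^j/j!$ for every $j\le d$, and $N\to\infty$, so in that case $\log k=o(\log N)$.

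\medskip\noindent\emph{Case 1: $k\to\infty$ and $3\le d\le k^{0.9}$.}
Use the lower bound of theorem \ref{bounds}, together with $\binom{n_a+k-1}{k-1}\ge(n_a/k)^{k-1}$, $n_a\ge a^{d-1}/(d-1)!$ and $k!\ge(k/e)^k$. We obtain
\[
\log B(k,d)\ge k(k-1)\Big(\log\frac{k^{d-2}}{(d-1)!}-(d-1)\Big).
\]
This completes (i). Since $k^d/d!\le N\le(2k)^d/d!$, the bracket is at least $\log(N/k^2)-2d$. Also
\[
\log\frac N{k^2}\ge\log\Big(\frac12\prod_{j=3}^d\frac kj\Big)\ge\frac{d-2}{10}\log k-\log2.
\]
So $d=o(\log(N/k^2))$, and the lower bound in \eqref{formula} follows.

\medskip\noindent\emph{Case 2: $k\to\infty$ and $d>k^{0.9}$.}
Put
\[
b=\lceil\sqrt k\,\rceil,\qquad q=\lceil(kd)^{1/b}\rceil,\qquad m=k-b-1,\qquad s=d-b(q-1).
\]
We have $b\le2d^{5/9}$ and $q-1\le d^{3/b}$, so $m\sim k$ and $s\sim d$. Let $X$ consist of the $x\in T$ whose first $m$ coordinates form a point $y\in T(m,s)$ and whose next $b$ coordinates lie in $\{0,\dots,q-1\}$. The last coordinate takes up the remaining neighbours. Put $z=\sum_{j=1}^bq^{j-1}x_{m+j}$. Every pair $(y,z)$ with $y\in T(m,s)$ and $z\in\{0,\dots,kd-1\}$ occurs in $X$.

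For each $i\in[k-1]$ choose one of the $\Phi(m,s)$ functions, with representative $h^i$. Define
\[
f_i(x)=z-(i-1)d-h^i\cdot y,\qquad M_1=0,\qquad M_{i+1}=M_i+f_i.
\]
On $X$ no $f_i$ vanishes, and $f_1>\dots>f_{k-1}$ because $0<h^i\cdot y<d$. The best response at $x\in X$ is therefore $1+|\{i:f_i(x)>0\}|$, and it determines the sign of every $f_i(x)$. Letting $z$ vary, we recover every $\lfloor h^i\cdot y\rfloor$. Hence $B(k,d)\ge\Phi(m,s)^{k-1}$, and lemma \ref{floors} gives
\begin{equation}\label{chain}
\log B(k,d)\ge(k-1)\,m\,\big(\log|T(m,s)|-O(\log k)\big).
\end{equation}
Let $H(u,v)=u\log(1+v/u)+v\log(1+u/v)$. Stirling's formula gives $\log|T(u,v)|=H(u,v)+O(\log(u+v))$, and the error is $o(H(u,v))$ when both $u$ and $v$ tend to infinity. The function $H$ is increasing in each variable and homogeneous of degree one. Thus $\log|T(m,s)|\sim\log N$. Since $\log k=o(\log N)$, the right side of \eqref{chain} is $(1+o(1))k^2\log N$, as required.

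\medskip\noindent\emph{Case 3: $k$ is fixed and $d\to\infty$.}
It suffices to prove the lower bound in (ii). For $k=2$ theorem \ref{bounds} gives $B(2,d)\ge2(d+1)$, so let $k\ge3$. Put $s=\lfloor d/1000\rfloor$ and $c=\lfloor0.4d\rfloor$. For $i\in[k-1]$ let $y^i(x)\in\mathbb R^{k-1}$ have $j$th coordinate $x_j/100$ for $j\ne i$, with the $i$th coordinate chosen to make the sum equal to $s$. For each $i\in[k-1]$ choose one of the $\Phi(k-1,s)$ functions, with representative $h^i$. Define
\[
f_i(x)=x_i-c-h^i\cdot y^i(x),\qquad M_i=\lambda_if_i,\qquad M_k=0,
\]
where $\lambda_1=1$ and $\lambda_2,\dots,\lambda_{k-1}>0$. For large $d$ we have $|f_i(x)-(x_i-0.4d)|\le0.02d$ throughout $T$.

Fix $i<k$. Given $y\in T(k-1,s)$ and $z\in\{0,\dots,s\}$, take the point of $T$ with $x_i=c+z$ and $x_j=100y_j$ for $j\ne i,k$. At this point $f_j<0$ for all $j\ne i$. So the best response is $i$ if $z>h^i\cdot y$, and $k$ otherwise. The rule therefore determines the $k-1$ chosen functions, whatever the $\lambda_i$ may be.

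For $2\le i<k$ let $Z_i=\{x\in T:x_1,x_i\ge0.45d\}$, a set of size $\Theta_k(d^{k-1})$. On $Z_i$ only $f_1$ and $f_i$ are positive. The best response there is $i$ if $\lambda_i>f_1(x)/f_i(x)$, and $1$ if the reverse inequality holds.

We can arrange that these ratios are distinct on $Z_i$. The vector $(x_1-c,y^1(x))$ determines $x$, and $y^1(x)$ has coordinate sum $s>0$. So distinct points $x,x'$ give vectors that are not proportional. It follows that $f_1(x)f_i(x')-f_1(x')f_i(x)$ is a nonzero polynomial in $(h^1,h^i)$. The representatives range over open sets, so we may choose them to avoid the zeros of all these polynomials. Varying $\lambda_i$ then gives at least $|Z_i|$ different maps on $Z_i$, independently for each $i$.

Lemma \ref{floors} gives $\Phi(k-1,s)=\Omega_k(d^{(k-1)^2})$. Therefore
\[
B(k,d)\ge\Phi(k-1,s)^{k-1}\prod_{i=2}^{k-1}|Z_i|=\Omega_k\big(d^{(k-1)^3+(k-1)(k-2)}\big).
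\]
The exponent equals $(k-1)(k^2-k-1)$. $\Box$

\subsection{Proof of theorem \ref{hull}}

\noindent\emph{Upper bounds.}
Put $K=k\binom k2$. Let $G$ be a $2$-consistent map and $U$ a subset of its domain. For $i\ne j$, let $w_{ij}(U)$ be the shortest vector $w\in\mathbb R^k$ such that $w\cdot x\ge1$ on $U\cap G^{-1}(i)$ and $w\cdot x\le-1$ on $U\cap G^{-1}(j)$. It depends only on the restriction of $G$ to $U$, and $w_{ji}(U)=-w_{ij}(U)$.

The optimality conditions express $w_{ij}(U)$ as a nonnegative combination of the vectors $\pm x$ belonging to tight constraints. By Carath\'eodory's theorem for cones, at most $k$ of these are needed. Call such a set of at most $k$ points a \emph{support} for $\{i,j\}$ in $U$. If $U'\subseteq U$ contains the support, the same conditions show that $w_{ij}(U')=w_{ij}(U)$.

For a $2$-consistent rule $F$, choose a support in $T$ for each pair, and let $S$ be their union. Then $|S|\le K$. The restriction of $F$ to $S$ determines every $w_{ij}(T)$. It therefore determines $F$, since $F(x)$ is the only $i$ with $w_{ij}(T)\cdot x>0$ for all $j\ne i$.

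We claim that a fixed set $S$ with $|S|\le K$ carries only $e^{O(K)}$ maps that are $2$-consistent. Order its points as $x^1,x^2,\dots$, and let $U_t=\{x^1,\dots,x^t\}$. For such a map $G$, say that $i$ \emph{loses to} $j$ at step $t$ if $w_{ij}(U_{t-1})\cdot x^t\le0$. In each pair of states at least one loses to the other. Hence at most $2\ell+1$ states have $\ell$ or fewer losses.

List the states by increasing number of losses at step $t$, breaking ties by index. Let $\rho_t$ be the number of states that precede $G(x^t)$. If $G(x^t)$ has $\ell_t$ losses, then $\rho_t\le2\ell_t$. The list at step $t$ depends only on the earlier values of $G$. So, for a given ordering, the sequence $(\rho_t)$ determines $G$.

Now order $S$ uniformly at random. Condition on the set $U_t$ and fix a support in $U_t$ for each pair. If $G(x^t)=i$ loses to $j$, then $x^t$ belongs to the support for $\{i,j\}$. Otherwise we would have $w_{ij}(U_{t-1})\cdot x^t=w_{ij}(U_t)\cdot x^t\ge1$. The supports have total size at most $K$, and $x^t$ is uniform in $U_t$. Hence $\mathbb E\ell_t\le K/t$, and
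\[
\mathbb E\sum_tt\rho_t\le2K|S|\le2K^2.
\]
Each $G$ thus has $\sum_tt\rho_t\le4K^2$ for at least half of the orderings. So one ordering achieves this for at least half of the maps $G$. Such a sequence describes a partition of an integer at most $4K^2$, with $\rho_t$ parts equal to $t$. An integer $n$ has at most $e^{3\sqrt n}$ partitions, by the standard bound $e^{\pi\sqrt{2n/3}}$. There are therefore at most $2(4K^2+1)e^{6K}$ maps, which proves the claim.

We conclude that
\[
B_2(k,d)\le e^{O(K)}\sum_{j\le K}\binom Nj.
\]
For $d=3$ the sum is at most $2^N=e^{O(k^3)}$. For $d\ge4$ and large $k$ it is at most $(eN/K)^K$, whose logarithm is $\frac{d-3}2k^3\log k+O_d(k^3)$.

\medskip\noindent\emph{Lower bound for $d=3$.}
Divide the types into parts $A,A',C$ with $|A|=|A'|=\lfloor k/3\rfloor$, and give each part quota $1$. For every $(a,b,c)\in A\times A'\times C$ choose $G(a,b,c)\in\{a,b\}$ freely. Two states $a,a'$ in the same part are separated by $x_a-x_{a'}$. States $a\in A$ and $b\in A'$ are separated by
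\[
2(x_a-x_b)+\sum_{c\in C}\sigma_cx_c,
\]
where $\sigma_c=1$ if $G(a,b,c)=a$ and $\sigma_c=-1$ otherwise. For large $k$, lemma \ref{pad} gives $B_2(k,3)\ge2^{\lfloor k/3\rfloor^3}$.

\medskip\noindent\emph{Lower bound for $d\ge4$.}
To obtain the constant, we let almost every type play all three of the roles above. A fourth neighbour indicates which roles are being played. Let $k$ be large, and put $L=\lfloor\log k\rfloor$, $q=\lfloor k/L^2\rfloor$ and $n=\lfloor(k-(L+1)q)/L\rfloor$. Divide the types into blocks $P_1,\dots,P_L$ of size $n$, blocks $Q_1,\dots,Q_L$ of size $q$, and a remainder $Q_0$ of size at least $q$. Write $P=P_1\cup\dots\cup P_L$, so that $|P|\sim k$. Let $X$ be defined by the $2L+3$ inequalities
\[
x(P)\le3,\qquad x(Q_1\cup\dots\cup Q_L)\le1,\qquad x(Q_0)\le d-4,
\]
\[
x(Q_\rho)\le x(P_\rho)\le3-2x(Q_\rho)\qquad(\rho\in[L]).
\]
Let $U_\rho$ be the set of vectors consisting of one neighbour from $Q_\rho$ and $d-4$ from $Q_0$. Then $|U_\rho|\ge q^{d-3}/(d-4)!=k^{d-3-o(1)}$. The points of $X$ are exactly the vectors
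\[
x=\mathbf e_a+\mathbf e_b+\mathbf e_c+u,\qquad u\in U_\rho,\quad c\in P_\rho,\quad a,b\in P\setminus P_\rho,\quad a\le b,
\]
and this representation is unique.

Fix a linear function $\omega$ of the coordinates outside $P$ that is injective on each $U_\rho$. For every such triple with $a<b$, choose a real number $\theta(a,b,c)\notin\omega(U_\rho)$. Put $G(x)=a$ if $\omega(u)<\theta(a,b,c)$, and $G(x)=b$ otherwise. When $a=b$, put $G(x)=a$. There are at least $\binom{Ln}2(L-2)n\sim k^3/2$ triples, and each has $|U_\rho|+1$ distinguishable choices. So the logarithm of the number of maps is at least $(\frac{d-3}2-o(1))k^3\log k$. Since $|P|\le k-(2L+3)$, lemma \ref{pad} finishes the proof once we show that each $G$ is $2$-consistent.

Fix states $a<b$ with $a\in P_\alpha$ and $b\in P_\beta$. Consider
\[
f(x)=\Lambda_1(x_a-x_b)+\Lambda_2\big(x(Q_\beta)-x(Q_\alpha)\big)+\sum_{c\in P\setminus(P_\alpha\cup P_\beta)}\theta(a,b,c)\,x_c-\omega(x),
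\]
where $\Lambda_2$ is large and $\Lambda_1$ is much larger. Suppose that $G(x)=a$, and let $\rho\in[L]$ be the index with $x(Q_\rho)=1$. Then $x_a\ge1$ and $\rho\ne\alpha$. There are three possibilities.
\begin{itemize}
\item If $x_b=0$, the first term makes $f(x)$ positive.
\item If $x_b\ge1$ and $\rho=\beta$, then $x_b=1$. The first term is nonnegative, and the second makes $f(x)$ positive.
\item If $x_b\ge1$ and $\rho\ne\beta$, then $a$ and $b$ are the two neighbours in $P\setminus P_\rho$. The first two terms vanish, and $f(x)=\theta(a,b,c)-\omega(u)>0$.
\end{itemize}
In the same way $f(x)<0$ whenever $G(x)=b$. $\Box$

\subsection{Proof of theorem \ref{local}}

\noindent\emph{Upper bound.}
Divide the states into $g$ groups of size at most $\lfloor r/2\rfloor$, where $2\le g\le4k/r$. Let $F$ be $r$-consistent. For each union $R$ of two groups, take scores as in the definition and perturb them to remove ties on $T$. Their winners define a map $T\to R$.

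These maps determine $F$. Indeed $F(x)$ wins at $x$ in every such $R$ that contains it. No other state does so, since any two states lie together in some $R$. Each map is determined by a region of an arrangement of at most $Nr^2$ hyperplanes in dimension at most $rk$, so there are at most $(Nr^2+1)^{rk}$ possibilities for it. Hence
\[
\log B_r(k,d)\le\binom g2rk\log(Nr^2+1)=O_d\Big(\frac{k^3\log k}r\Big).
\]

\medskip\noindent\emph{Lower bound.}
We may assume that $k$ is large. Put $n=\lfloor k/8\rfloor$. If $r>n/40$, the claim follows from $B_r\ge B$ and theorem \ref{main}(i). Otherwise put $m=\lfloor n/(40r)\rfloor$, so that $m\ge n/(80r)$.

Take seven disjoint sets of $n$ types, called $A,A',C_1,C_2,C_3,C_4$ and $V$, each with quota $1$. Give the remaining types quota $d-7$, and let $X$ be the set of neighbourhoods meeting these quotas. Our maps will ignore the last part, so we write a point of $X$ as $(a,b,u,v)$. Here $a\in A$ and $b\in A'$. The \emph{quadruple} $u\in C_1\times\dots\times C_4$ is regarded as a vector with four entries equal to $1$. We number $V$ from $1$ to $n$, so that $v$ is a linear function on $X$.

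We claim that there are sets $U_b$, for $b\in A'$, with two properties.
\begin{enumerate}
\item[(a)] Each $U_b$ consists of $m$ quadruples with disjoint supports.
\item[(b)] For any $r$ or fewer types $b$, the quadruples in the corresponding sets $U_b$, listed with multiplicity, are linearly independent.
\end{enumerate}
For each $b\in A'$ and $j\in[4]$, independently choose a uniformly random injection $\pi_{b,j}:[m]\to C_j$. Let $U_b$ consist of the quadruples $(\pi_{b,1}(t),\dots,\pi_{b,4}(t))$ for $t\in[m]$. Then (a) holds.

Suppose that (b) fails. The support of a linear dependence is a set of $\ell$ pairs $(b,t)$, with $1\le\ell\le rm\le n/40$, involving at most $\rho=\min(r,\ell)$ types $b$. The number of such sets is at most
\[
\binom n\rho\binom{\rho m}\ell\le\Big(\frac{en}\ell\Big)^\ell\Big(\frac{en}{40\ell}\Big)^\ell.
\]
Every type that occurs in these $\ell$ quadruples must occur at least twice. So they use at most $\ell/2$ types from each $C_j$. For a fixed set of pairs, this has probability at most
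\[
\left(\binom n{\lfloor\ell/2\rfloor}\Big(\frac\ell{2n}\Big)^\ell\right)^4\le\Big(\frac{e\ell}{2n}\Big)^{2\ell}.
\]
Thus (b) fails with probability at most $\sum_{\ell\ge1}(e^4/160)^\ell<1$, and the claim follows.

By (a), no quadruple outside $U_b$ lies in the span of $U_b$. We may therefore fix a linear function $g_b$ that vanishes on $U_b$ and on no other quadruple. For all $a\in A$, $b\in A'$ and $u\in U_b$, choose $\theta(a,b,u)\in\{0,\dots,n\}$ freely. Define
\[
G(a,b,u,v)=\begin{cases}
a&\text{if }g_b(u)<0,\\
a&\text{if }u\in U_b\text{ and }v\le\theta(a,b,u),\\
b&\text{otherwise.}
\end{cases}
\]
This gives $(n+1)^{n^2m}$ distinct maps.

To check that $G$ is $r$-consistent, fix a set $R$ of at most $r$ states. Unused states can be given very low scores, so assume that $R\subseteq A\cup A'$. By (b), for each $a\in R\cap A$ there is a linear function $\varphi_a$ with
\[
\varphi_a(u)=\theta(a,b,u)+\tfrac12\qquad\text{for all }b\in R\cap A'\text{ and }u\in U_b.
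\]
For $a\in R\cap A$ and $b\in R\cap A'$ take the scores
\[
M_a(x)=\Lambda(x_a-1)+\varepsilon\varphi_a(u),\qquad M_b(x)=\Lambda(x_b-1)+g_b(u)+\varepsilon v,
\]
with $\varepsilon>0$ small and $\Lambda$ large.

Consider a point $(a,b,u,v)$ whose value lies in $R$. The terms involving $\Lambda$ make this value beat every state of $R$ other than $a$ and $b$. If both $a$ and $b$ lie in $R$, it remains to compare them. When $u\notin U_b$, the sign of $g_b(u)$ decides the comparison. When $u\in U_b$, the state $a$ wins exactly if $v<\theta(a,b,u)+\frac12$. In both cases the winner is $G(a,b,u,v)$.

The maps use at most $2n\le k-8$ states. Lemma \ref{pad} therefore gives
\[
\log B_r(k,d)\ge n^2m\log(n+1)\ge\frac{n^3\log n}{80r}.\qquad\Box
\]

\end{document}
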